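# Can Tokens Replace Precision? A Threshold for Learnable Late Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction rankers score a query-document pair from the $L_1\times L_2$ matrix of similarities between their token embeddings. With a learnable scorer (LITE), two tokens per side are known to give a universal approximator. However, the proof stores an entire input in the digits of one similarity. In this paper, we ask whether more tokens can make up for fewer digits.

Suppose inputs have $n$ bits, tokens have norm at most one, and each similarity is read with error at most $\delta$. A single dot product then computes the normalized inner product of the inputs with error $\delta$. We prove that no late-interaction model achieves error $0.99\delta$, or the corresponding gain in ranking, unless
$$\min(L_1,L_2)\cdot\log(1+\max(L_1,L_2))=\Omega(\delta^2n).$$
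This holds for all encoders, token dimensions and scorers. For fixed $\delta\le1/10$, a constant factor more suffices to represent *every* scoring function exactly. Thus, for square matrices, improving on a dual-encoder by one percent takes $\Theta(n/\log n)$ tokens, as does universality. If the only errors come from quantizing the stored document tokens, the threshold is $\Theta(\sqrt n)$ tokens.

## 1 Introduction

Neural ranking models often encode queries and documents separately, so that documents can be processed offline. A *dual-encoder* (DE) produces one vector per side and returns their dot product. A *late-interaction* model produces token matrices $\mathbf Q\in\mathbb R^{P\times L_1}$ and $\mathbf D\in\mathbb R^{P\times L_2}$, and applies a scorer to the similarity matrix $\mathbf S=\mathbf Q^\top\mathbf D$. ColBERT (Khattab and Zaharia, 2020) uses a fixed sum-max scorer, while LITE (Ji et al., 2024) learns the scorer.

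Tokens cost both storage and latency, so it matters how many are needed. Ji et al. (2024) prove that LITE is a universal approximator with $L_1=L_2=2$. Their construction assigns a distinct real number to each quantized query and document, and places these numbers in $\mathbf S$. For $n$-bit inputs, the scorer has to read similarities to about $n$ bits.

Deployed systems are far from this regime. Similarities are computed in low-precision arithmetic, and document tokens are compressed (Santhanam et al., 2022). One may hope that a few more tokens compensate, since a learned scorer could combine many coarse similarities into one accurate score. The simplest test is the inner product of the inputs. This is also the function that Ji et al. (2024) use to separate LITE from low-dimensional DE models. *How many imprecise similarities does a learned scorer need to compute an inner product more accurately than one imprecise dot product does?*

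**Contributions.** We show that the answer is governed by the *token budget*
$$\tau:=L_{\min}\log_2(1+L_{\max}),\qquad L_{\min}:=\min(L_1,L_2),\quad L_{\max}:=\max(L_1,L_2).$$

On the positive side, at any precision $\delta\le1/10$, a budget $\tau\ge n$ lets a late-interaction model represent every scoring function. If $L_{\max}\ge\delta^{-3}$, then $\tau\ge600\delta^2n$ is enough (cf. Theorem 3.1).

Our main result is a matching negative one. If $\tau$ is below a small multiple of $\delta^2n$, then the plain DE is an optimal ranker for the inner product, up to a factor arbitrarily close to $1$ (cf. Theorem 3.2). To our knowledge, no lower bound growing with $n$ was known for this task against arbitrary scorers.

We also locate the threshold for quantized document tokens (cf. Theorem 3.3), and obtain a nearly linear lower bound for reductions between Gap Hamming problems (cf. Corollary 3.4).

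## 2 Background

Queries $x$ and documents $y$ range over $\Omega:=\{\pm1\}^n$, and relevance is given by a scoring function $s:\Omega\times\Omega\to\mathbb R$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a matrix.

### 2.1 Dual-encoders and late-interaction scorers

A *late-interaction model* consists of two encoders and a scorer. The encoders output
$$\mathbf Q(x)=(\mathbf q_1(x),\dots,\mathbf q_{L_1}(x)),\qquad \mathbf D(y)=(\mathbf d_1(y),\dots,\mathbf d_{L_2}(y)),$$
with all tokens in the unit ball of $\mathbb R^P$. The scorer $f:\mathbb R^{L_1\times L_2}\to\mathbb R$ is applied to $\mathbf S(x,y):=\mathbf Q(x)^\top\mathbf D(y)$.

A DE has $L_1=L_2=1$ and $f(z)=z$. Normalized ColBERT has $f(\mathbf S)=L_1^{-1}\sum_i\max_jS_{ij}$. In the analysis of Ji et al. (2024), *flattened LITE* applies a two-layer ReLU network to all of $\mathbf S$. *Separable LITE* reduces each row to a scalar with one shared network, and combines these scalars with a second network. Our lower bounds allow arbitrary functions as encoders and scorers, and any $P$, so they cover all of these models.

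### 2.2 Expressivity of embedding models

Recent lower bounds mostly concern the dimension of single-vector models. Weller et al. (2025) bound the retrieval patterns that such models can realize. Jayaram (2026) and Jayaram et al. (2026) show that approximating ColBERT scores by one dot product can require very large dimension. Agarwal et al. (2026) prove an exponential separation for ranking. These results identify tasks where multiple vectors help, whereas we identify one where they do not.

Our upper bound is related to the result of Alon and Klartag (2017) that $\Theta(\delta^{-2}\log L)$ bits per vector describe all inner products among $L$ unit vectors to accuracy $\delta$, when $\delta$ is not too small.

### 2.3 Limitations of existing lower-bound techniques

*Fixed input distributions.* Let $x,y$ be uniform with correlation $\rho$ in each coordinate. A standard Fourier calculation shows that the mean of any one similarity differs by at most $\rho$ from its mean for independent inputs. Noise-stability arguments of this kind give the hashing lower bounds of O'Donnell et al. (2014). However, they do not control nonlinear scorers. Under any fixed distribution, some choice of $k$ coordinates estimates the normalized inner product with mean squared error at most $1/k$. The hard distribution must therefore depend on the model.

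*Communication complexity.* Estimating an inner product is the Gap Hamming problem. At constant accuracy its public-coin communication cost is constant, so randomized lower bounds cannot grow with $n$. Deterministic lower bounds do not transfer, because each entry of $\mathbf S$ already solves a Gap Hamming instance. Fang et al. (2024, 2025) use Ramsey theory to separate constant-cost problems under reductions with a bounded number of oracle calls. Their oracles are total problems, such as $k$-Hamming Distance. We need approximate oracles and almost linearly many tokens.

## 3 LITE at finite precision

A *$\delta$-reading* of $(x,y)$ is any matrix $\widehat{\mathbf S}$ with $\|\widehat{\mathbf S}-\mathbf S(x,y)\|_\infty\le\delta$. At precision $\delta$, we say that a model

- has *error* $\epsilon$ if $|f(\widehat{\mathbf S})-s(x,y)|\le\epsilon$ for every pair $(x,y)$ and each of its readings;
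- *resolves gap* $\Delta$ if, whenever $s(x,y)-s(x,y')>\Delta$, every reading of $(x,y)$ scores strictly higher than every reading of $(x,y')$.

A model with error $\epsilon$ resolves gap $2\epsilon$. For the normalized inner product
$$s_{\rm ip}(x,y):=x^\top y/n,$$
the DE with embeddings $x/\sqrt n$ and $y/\sqrt n$ has error $\delta$ and resolves gap $2\delta$.

This leaves two questions. (1) What budget restores universality? (2) What budget is needed just to improve on this DE? We show that the answers agree up to a constant factor.

### 3.1 Universality above the threshold

**Theorem 3.1 (Universality at finite precision).** *Let $0<\delta\le1/10$. Suppose either that $\tau\ge n$, or that $L_{\max}\ge\delta^{-3}$ and $\tau\ge600\delta^2n$. Then there are encoders with $P=L_1+L_2$ such that every $s:\Omega\times\Omega\to\mathbb R$ has a scorer with error $0$ at precision $\delta$. Flattened and separable LITE scorers achieve any error $\epsilon>0$.*

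The proof is in Appendix A. Following Ji et al. (2024), we insert fixed vectors on one side to read information from the other. Here the information is carried by the positions of large similarities, rather than by their digits.

### 3.2 Optimality of dual-encoders below the threshold

Our main result is the following.

**Theorem 3.2 (No gain over a dual-encoder).** *Let $0<\delta\le1/2$ and $0<\gamma<1$, and suppose*
$$\tau\le10^{-9}\gamma^6\delta^2n.$$
*Then, at precision $\delta$, no late-interaction model resolves gap $2(1-\gamma)\delta$ for $s_{\rm ip}$. In particular, none has error $(1-\gamma)\delta$.*

For fixed $\delta\le1/10$ and $\gamma$, Theorems 3.1 and 3.2 match up to a constant factor for every shape of $\mathbf S$. The dependence on $\delta$ also matches once $L_{\max}\ge\delta^{-3}$. For example, a model that stores two document tokens needs $2^{\Theta(n)}$ query tokens at fixed precision.

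The theorem also limits margins when there is no noise. Suppose $f$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$; normalized ColBERT has $\Lambda=1$. Under the same condition on $\tau$, there exist $x,y,y'$ with
$$s_{\rm ip}(x,y)-s_{\rm ip}(x,y')>2(1-\gamma)\delta,\qquad f(\mathbf S(x,y))-f(\mathbf S(x,y'))\le2\Lambda\delta,$$
since otherwise all such triples would stay correctly ordered under $\delta$-readings.

Small late-interaction models are not equivalent to DE models in general. By Theorem 3.1, a budget $\tau\ge k$ computes the $2^k\times2^k$ Hadamard matrix exactly at precision $1/10$. Every DE has margin at most $2^{-k/2}$ on that matrix (Forster, 2002). So a learned scorer can gain exponentially on some functions while gaining nothing on $s_{\rm ip}$.

The proof of Theorem 3.2 is in Appendix B. We choose the hard distribution by minimizing an entropy functional that depends on the encoder with fewer tokens. At the minimizer, these tokens are sub-Gaussian, and a hypercontractive inequality holds *relative to the minimizer itself*. Together, these facts give an exponential tail bound with the right leading constant for every entry of $\mathbf S$.

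Several ingredients have precedents. The entropy form of hypercontractivity goes back to Ahlswede and Gács (1976) and Nair (2014). Hadar et al. (2019) apply related data-processing inequalities to Gap Hamming. Spending entropy to obtain concentration, and analyzing it through a Gaussian observation, appear in Eldan (2020) and El Alaoui and Montanari (2022). Deriving inequalities from the minimizer of an entropy functional is central to Gowers et al. (2025).

### 3.3 Quantized document tokens

Compressing the index causes a more restricted kind of error. Under *$\delta$-quantization*, a reading of $(x,y)$ is a matrix $\mathbf Q(x)^\top\widehat{\mathbf D}$, where each column of $\widehat{\mathbf D}$ is within Euclidean distance $\delta$ of the corresponding column of $\mathbf D(y)$. Query tokens and arithmetic are exact. The DE above again resolves gap $2\delta$.

**Theorem 3.3 (Threshold under quantization).** *Let $0<\delta\le1/2$ and $0<\gamma<1$. The following hold under $\delta$-quantization.*

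1. *If $L_2(L_1+\ln L_2)\le10^{-9}\gamma^7\delta^2n$, then no late-interaction model resolves gap $2(1-\gamma)\delta$ for $s_{\rm ip}$.*
2. *If $\delta\le1/10$ and $L_1(L_2-1)\ge n$, then every scoring function has a model with error $0$.*

For fixed $\delta\le1/10$ and $\gamma$, square matrices therefore need $\Theta(\sqrt n)$ tokens. The proof is in Appendix C.

### 3.4 Reductions between Gap Hamming problems

In the problem $\mathrm{GH}_\delta$, two players hold sign vectors with normalized inner product $z$. The answer must be $+1$ if $z\ge\delta$ and $-1$ if $z\le-\delta$. Otherwise, either answer is valid. In a *non-adaptive reduction with $k$ calls*, each player deterministically maps their input to $k$ sign vectors of any lengths. The output is a function of the $k$ oracle answers, and must be correct for all valid answers.

**Corollary 3.4.** *Let $0<\delta\le1/2$. Every non-adaptive reduction from $\mathrm{GH}_{\delta/2}$ on $n$ bits to $\mathrm{GH}_\delta$ has $k\log(2k)=\Omega(\delta^2n)$.*

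One call per coordinate suffices, so for fixed $\delta$ this is tight up to a logarithmic factor. Listing all nodes of a decision tree shows that adaptive reductions need $\Omega(\log n)$ calls. Hence the constant-gap problems form an infinite hierarchy under reductions with boundedly many calls. The proof is in Appendix D.

## 4 Conclusion

We determined, up to a constant factor, how many tokens a late-interaction model needs at fixed precision to rank by inner product better than a dual-encoder. The required budget has the same order as the budget that lets the similarity matrix reveal both inputs in full. The universality of two-token LITE therefore relies on precision in a way that larger encoders, token dimensions and scorers cannot replace.

## Limitations

Our results are worst-case and asymptotic. The constants are not optimized, and we make no claim about average accuracy on retrieval benchmarks. We treat errors as bounded but otherwise unknown. Independent noise can be averaged out, and rounding to a known grid can be reduced by dithering. When $L_{\max}<\delta^{-3}$, our two bounds on $\tau$ differ by a factor of order $\delta^{-2}$. Finally, the scorers in the positive results may be exponentially large.

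## A Proof of Theorem 3.1

Let $m:=\lfloor1/(100\delta^2)\rfloor\ge1$, and let $V(k)$ be the number of vectors in $\{0,1\}^k$ with at most $m$ ones. We first check that each side has enough such codewords.

**Lemma A.1.** *Under either hypothesis of Theorem 3.1, both $V(L_1)^{L_2}$ and $V(L_2)^{L_1}$ are at least $2^n$.*

*Proof.* Write $K=L_{\max}$ and $L=L_{\min}$. Since $V(K)\ge1+K$, the first hypothesis gives $V(K)^L\ge2^n$. Under the second hypothesis, $m\ge1/(200\delta^2)$ and $K/m\ge100\delta^2K\ge(1+K)^{1/3}$. Hence
$$L\log_2V(K)\ge Lm\log_2(K/m)\ge\tau/(600\delta^2)\ge n.$$

For the other bound we use Shearer's inequality (Chung et al., 1986). It states that if some coordinate sets cover every coordinate $L$ times, then $|\mathcal F|^L$ is at most the product of the sizes of the projections of $\mathcal F\subseteq\{0,1\}^K$ onto those sets. Taking the $K$ cyclic intervals of length $L$ gives $V(K)^L\le V(L)^K$. ∎

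*Proof of Theorem 3.1.* By Lemma A.1, there are injections $x\mapsto(\mathbf a_1,\dots,\mathbf a_{L_1})$ and $y\mapsto(\mathbf b_1,\dots,\mathbf b_{L_2})$, where each $\mathbf a_i\in\{0,1\}^{L_2}$ and each $\mathbf b_j\in\{0,1\}^{L_1}$ has at most $m$ ones. In $\mathbb R^{L_1}\oplus\mathbb R^{L_2}$, let
$$\mathbf q_i(x):=\tfrac1{\sqrt2}(\mathbf e_i,\ 10\delta\,\mathbf a_i),\qquad \mathbf d_j(y):=\tfrac1{\sqrt2}(5\delta\,\mathbf b_j,\ \mathbf e_j).$$
These tokens have norm at most $1$, and
$$S_{ij}=2.5\,\delta\,\big((\mathbf b_j)_i+2(\mathbf a_i)_j\big).$$
The four possible values of an entry are more than $2\delta$ apart. Any reading therefore determines $\mathbf S$, and so determines $(x,y)$. This gives a scorer with error $0$.

Two-layer ReLU networks uniformly approximate continuous functions on compact sets (Leshno et al., 1993). The set of all readings is a finite union of disjoint compact boxes, and the target is constant on each box. This handles flattened LITE.

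For separable LITE, number the possible rows of $\mathbf S$ by distinct integers. Let the row network output this number within $1/4$ on every reading of the row. Its output vectors for distinct pairs $(x,y)$ lie in disjoint compact boxes, so the second network can approximate $s$. ∎

## B Proof of Theorem 3.2

We prove the following more general statement, which does not involve a scorer.

**Theorem B.1.** *Let $0<\rho<1$ and $0<\kappa\le1/10$. Let $\mathbf u_1,\dots,\mathbf u_K$ and $\mathbf v_1,\dots,\mathbf v_L$ be maps from $\Omega$ to the unit ball of $\mathbb R^P$, where*
$$L\ln(32KL)\le\kappa^6\rho^2n/100.\tag{1}$$
*Then there exist $x_1,x_2,y_1,y_2\in\Omega$ such that, for $(a,b)\in\{(1,2),(2,1)\}$,*
$$s_{\rm ip}(x_a,y_a)\ge(1-\kappa)\rho,\qquad s_{\rm ip}(x_a,y_b)\le2\kappa\rho,\tag{2}$$
$$\big|\mathbf u_i(x_a)^\top\big(\mathbf v_j(y_a)-\mathbf v_j(y_b)\big)\big|\le(1+4\kappa)\rho\quad\text{for all }i,j.\tag{3}$$

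Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. We repeatedly use the variational inequality
$$\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^\varphi,\tag{4}$$
which is an equality when $\mu\propto e^\varphi\mu_0$.

Let $U$ be uniform on $\Omega$. Let $T(x\mid y)$ be the channel that flips each coordinate independently with probability $(1-\rho)/2$. For a distribution $\nu$ on $\Omega$, write $\nu T$ for the joint law $\nu(y)T(x\mid y)$. For a distribution $\pi$ on pairs $(x,y)$, with marginals $\pi_X$ and $\pi_Y$, define
$$A(\pi):=\mathrm{KL}(\pi_X\|U),\qquad B(\pi):=\mathrm{KL}(\pi_Y\|U),\qquad C(\pi):=\mathrm{KL}(\pi\|\pi_YT).$$
By the chain rule, $\mathrm{KL}(\pi\|UT)=B(\pi)+C(\pi)$.

The first lemma is a known entropy form of hypercontractivity. We derive it to fix the constants.

**Lemma B.2.** *Every $\pi$ satisfies $A(\pi)\le C(\pi)/\kappa+(1+2\kappa)\rho^2B(\pi)$.*

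*Proof.* The two-function hypercontractivity theorem (O'Donnell, 2014, Section 10.1) states that
$$\mathbb E_{UT}[F(x)G(y)]\le\|F\|_{L^p(U)}\|G\|_{L^q(U)}$$
whenever $p,q\ge1$ and $(p-1)(q-1)=\rho^2$. Take $p=1/\kappa$ and $q=1+\kappa\rho^2/(1-\kappa)$. The functions $F=(\pi_X/U)^{1/p}$ and $G=(\pi_Y/U)^{1/q}$ have norm $1$. Applying (4) with $\varphi=\ln(FG)$ gives $\kappa A+B/q\le B+C$. The claim follows because $1-1/q\le q-1\le\kappa(1+2\kappa)\rho^2$. ∎

**The hard distribution.** Set
$$t:=\ln(32KL),\quad \alpha:=\frac2\kappa,\quad \eta:=(1+3\kappa)\rho^2,\quad \sigma^2:=\frac{\kappa^3\rho^2}{5t},\quad \lambda:=\frac{\eta}{2\sigma^2}\le\frac{4t}{\kappa^3}.$$
For a distribution $\mu$ on $\Omega\times\Omega$, define
$$\Phi(\mu):=\alpha C(\mu)+\eta B(\mu)-A(\mu)-\lambda\sum_{j=1}^L\big\|\mathbb E_\mu\mathbf v_j(y)\big\|^2.$$
Since $UT$ has full support, $\Phi$ is continuous on the probability simplex. From now on, $\pi$ denotes a minimizer of $\Phi$. Let
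$$\nu:=\pi_Y,\qquad \mathbf m_j:=\mathbb E_\nu\mathbf v_j,\qquad \mathbf w_j:=\mathbf v_j-\mathbf m_j.$$
For $\mu$ supported within the support of $\pi$, define the relative quantities
$$A'(\mu):=\mathrm{KL}(\mu_X\|\pi_X),\qquad B'(\mu):=\mathrm{KL}(\mu_Y\|\nu),\qquad C'(\mu):=\mathrm{KL}(\mu\|\pi)-B'(\mu).$$

The next lemma collects the three properties of $\pi$ that we need.

**Lemma B.3.** *The minimizer $\pi$ satisfies the following.*

1. *$C(\pi)\le4tL/\kappa^2$ and $B(\pi)\le4tL/(\kappa^4\rho^2)$.*
2. *$A'(\mu)\le\alpha C'(\mu)+\eta B'(\mu)$ for every $\mu$ supported within the support of $\pi$.*
3. *$\mathbb E_\nu\exp(\mathbf g^\top\mathbf w_j)\le\exp(\sigma^2\|\mathbf g\|^2/2)$ for every $j$ and every $\mathbf g\in\mathbb R^P$.*

*Proof.* By Lemma B.2,
$$C(\pi)/\kappa+\kappa\rho^2B(\pi)-\lambda L\le\Phi(\pi)\le\Phi(UT)\le0.$$
This gives the first claim.

For $\mu$ supported within the support of $\pi$, let
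$$R(\mu):=\alpha C'(\mu)+\eta B'(\mu)-A'(\mu)-\lambda\sum_j\|\mathbb E_\mu\mathbf w_j\|^2.$$
The differences $A-A'$, $B-B'$ and $C-C'$ are the $\mu$-expectations of the fixed functions
$$\ln\frac{\pi_X(x)}{U(x)},\qquad\ln\frac{\nu(y)}{U(y)},\qquad\ln\frac{\pi(x\mid y)}{T(x\mid y)}.$$
Also, $\|\mathbb E_\mu\mathbf v_j\|^2-\|\mathbb E_\mu\mathbf w_j\|^2$ is affine in $\mu$. Hence $\ell:=\Phi-R$ is affine.

Now consider $\pi_\varepsilon:=\pi+\varepsilon(\mu-\pi)$. It is a distribution for small $\varepsilon$ of either sign, and $R(\pi_\varepsilon)=O(\varepsilon^2)$. Thus
$$\Phi(\pi_\varepsilon)=\Phi(\pi)+\varepsilon\big(\ell(\mu)-\ell(\pi)\big)+O(\varepsilon^2).$$
Minimality forces $\ell(\mu)=\ell(\pi)=\Phi(\pi)$. Using minimality once more,
$$R(\mu)=\Phi(\mu)-\Phi(\pi)\ge0.\tag{5}$$
This implies the second claim.

For the third, let $\nu'\propto e^{\mathbf g^\top\mathbf w_j}\nu$ and $\mu(x,y):=\nu'(y)\pi(x\mid y)$. Then $C'(\mu)=0$ and $A'(\mu)\ge0$. With $z:=\|\mathbb E_{\nu'}\mathbf w_j\|$, inequality (5) gives $\lambda z^2\le\eta\,\mathrm{KL}(\nu'\|\nu)$. By the equality case of (4),
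$$\ln\mathbb E_\nu e^{\mathbf g^\top\mathbf w_j}\le\|\mathbf g\|z-\frac\lambda\eta z^2\le\frac{\eta\|\mathbf g\|^2}{4\lambda}=\frac{\sigma^2\|\mathbf g\|^2}2.\qquad∎$$

**A tail bound for one similarity.** We next show that no function of $x$ can align with a centered token by much more than $\rho$, except with small probability. If it could, a noisy observation of that token would reveal more about $x$ than Lemma B.3 permits.

**Lemma B.4.** *For every $j$ and every map $\mathbf u$ from $\Omega$ to the unit ball,*
$$\Pr_\pi\big[\mathbf u(x)^\top\mathbf w_j(y)\ge(1+3\kappa)\rho\big]<e^{-t}.$$

*Proof.* Let $r:=(1+3\kappa)\rho$, call the event $E$, and suppose $\pi(E)\ge e^{-t}$. Draw $(X,Y)$ from $\pi^E:=\pi(\cdot\mid E)$. Let
$$\mathbf Z:=\beta\,\mathbf w_j(Y)+\mathbf G,\qquad\beta:=\sqrt\kappa/\sigma,$$
where $\mathbf G$ is an independent standard Gaussian vector in $\mathbb R^P$. We bound $I(X;\mathbf Z)$ from both sides.

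For the upper bound, let $\mu_{\mathbf Z}$ be the conditional law of $(X,Y)$ given $\mathbf Z$, and let $\zeta:=\mathrm{KL}(\pi^E_Y\|\nu)\ge0$. The chain rule gives
$$\mathbb EA'(\mu_{\mathbf Z})\ge I(X;\mathbf Z),\qquad\mathbb EB'(\mu_{\mathbf Z})=I(Y;\mathbf Z)+\zeta.$$
Since $\mathbf Z$ is independent of $X$ given $Y$, it also gives
$$\mathbb E\,\mathrm{KL}(\mu_{\mathbf Z}\|\pi)=I(X,Y;\mathbf Z)+\ln\frac1{\pi(E)}\le I(Y;\mathbf Z)+t.$$
Hence $\mathbb EC'(\mu_{\mathbf Z})\le t-\zeta$. Moreover,
$$I(Y;\mathbf Z)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\beta\mathbf w_j(Y),\mathbf I)\,\big\|\,\mathcal N(-\beta\mathbf m_j,\mathbf I)\big)=\frac{\beta^2}2\mathbb E\|\mathbf v_j(Y)\|^2\le\frac{\beta^2}2.$$
Apply Lemma B.3(2) to $\mu_{\mathbf Z}$ and take expectations. Since $\eta\le\alpha$, we get
$$I(X;\mathbf Z)\le\alpha t+\eta\beta^2/2.\tag{6}$$

For the lower bound, apply (4) to the joint law of $(X,\mathbf Z)$ and the product of its marginals. Use $\varphi=\theta\,\mathbf u(X)^\top\mathbf Z$ with $\theta>0$. Under the joint law, $\mathbb E\varphi\ge\theta\beta r$. Under the product law, the pointwise bound $\pi^E_Y\le e^t\nu$ and Lemma B.3(3) give
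$$\ln\mathbb Ee^\varphi\le t+\frac{\theta^2\beta^2\sigma^2}2+\frac{\theta^2}2=t+\frac{(1+\kappa)\theta^2}2.$$
Taking $\theta=\beta r/(1+\kappa)$ yields
$$I(X;\mathbf Z)\ge\frac{\beta^2r^2}{2(1+\kappa)}-t.\tag{7}$$

Finally, $2(\alpha+1)\le5/\kappa$ and $\beta^2=5t/(\kappa^2\rho^2)$. So (6) and (7) imply
$$r^2\le(1+\kappa)\Big(\eta+\frac{2(\alpha+1)t}{\beta^2}\Big)\le(1+\kappa)(1+4\kappa)\rho^2<(1+3\kappa)^2\rho^2,$$
a contradiction. ∎

We can now obtain the required inputs by sampling twice from $\pi$.

*Proof of Theorem B.1.* Draw $(x_1,y_1)$ and $(x_2,y_2)$ independently from $\pi$.

First consider (3). Lemma B.4, applied to $\pm\mathbf u_i$, gives
$$\Pr\big[|\mathbf u_i(x_a)^\top\mathbf w_j(y_a)|\ge(1+3\kappa)\rho\big]\le2e^{-t}.$$
Since $y_b$ is independent of $x_a$, Lemma B.3(3) and the Chernoff bound give
$$\Pr\big[|\mathbf u_i(x_a)^\top\mathbf w_j(y_b)|\ge\kappa\rho\big]\le2e^{-\kappa^2\rho^2/(2\sigma^2)}\le2e^{-t}.$$
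We have $\mathbf v_j(y_a)-\mathbf v_j(y_b)=\mathbf w_j(y_a)-\mathbf w_j(y_b)$. A union bound over $a,i,j$ shows that (3) fails with probability at most $8KLe^{-t}=1/4$.

Next consider (2). If an event $F$ has $\mu_0(F)\le e^{-h}$, then (4) with $\varphi=h\mathbf 1_F$ gives
$$\mu(F)\le\big(\mathrm{KL}(\mu\|\mu_0)+\ln2\big)/h.$$
We apply this to the events below. In each row, Hoeffding's inequality for independent signs supplies $h$.

| Event | Actual law | Reference law | $\mathrm{KL}$ | $h$ |
|---|---|---|---|---|
| $s_{\rm ip}(x_a,y_a)<(1-\kappa)\rho$ | $\pi$ | $\nu T$ | $C(\pi)$ | $\kappa^2\rho^2n/2$ |
| $s_{\rm ip}(x_a,y_b)>\rho\,s_{\rm ip}(y_a,y_b)+\kappa\rho$ | $\pi\otimes\nu$ | $\nu T\otimes\nu$ | $C(\pi)$ | $\kappa^2\rho^2n/2$ |
| $s_{\rm ip}(y_1,y_2)>\kappa$ | $\nu\otimes\nu$ | $U\otimes\nu$ | $B(\pi)$ | $\kappa^2n/2$ |

There are five events in total. By Lemma B.3(1) and (1), each has probability at most $10tL/(\kappa^6\rho^2n)\le1/10$. If none occurs, then (2) holds. Thus (2) and (3) hold together with probability at least $1/4$. ∎

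*Proof of Theorem 3.2.* Take $\kappa=\gamma/10$ and $\rho=2\delta/(1+4\kappa)$, so that $\delta\le\rho<1$. Take $K=L_{\max}$ and $L=L_{\min}$. Since $32KL\le(1+K)^5$, we have $L\ln(32KL)\le4\tau$, and (1) holds. The right side of (3) equals $2\delta$. The two bounds in (2) differ by
$$(1-3\kappa)\rho\ge2(1-7\kappa)\delta>2(1-\gamma)\delta.$$

If $L_2\le L_1$, apply Theorem B.1 with $\mathbf u_i=\mathbf q_i$ and $\mathbf v_j=\mathbf d_j$. The midpoint of $\mathbf S(x_1,y_1)$ and $\mathbf S(x_1,y_2)$ is a reading of both pairs. No scorer can then order them strictly.

If $L_1<L_2$, apply Theorem B.1 with the two encoders exchanged. As $s_{\rm ip}$ is symmetric, we obtain queries $x_1,x_2$ and documents $y_1,y_2$ that satisfy (2) and
$$\|\mathbf S(x_1,y_a)-\mathbf S(x_2,y_a)\|_\infty\le2\delta\qquad(a=1,2).$$
Let $\mathbf M_a$ be the midpoint of these two matrices. It is a reading of document $y_a$ for both queries. Ranking correctly for $x_1$ requires $f(\mathbf M_1)>f(\mathbf M_2)$, while ranking correctly for $x_2$ requires the reverse. ∎

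## C Proof of Theorem 3.3

**Lower bound.** Take $\kappa=\gamma/10$ and $\rho=2\delta(1-\kappa)/(1+4\kappa)$, so that $\delta\le\rho<1$. Let $\Pi_x$ be the orthogonal projection onto the span of the query tokens of $x$. The unit sphere of this span has a $\kappa$-net with at most $K:=\lfloor(3/\kappa)^{L_1}\rfloor$ points. List them as $\mathbf u_1(x),\dots,\mathbf u_K(x)$, padding with zeros. Then
$$\max_i|\mathbf u_i(x)^\top\mathbf z|\ge(1-\kappa)\|\Pi_x\mathbf z\|\qquad\text{for all }\mathbf z\in\mathbb R^P.$$

Take $L=L_2$ and $\mathbf v_j=\mathbf d_j$. Since $\ln(32KL)\le7(L_1+\ln L_2)/\gamma$, condition (1) holds. For the inputs given by Theorem B.1, the vectors
$$\mathbf z_j:=\Pi_{x_1}\big(\mathbf d_j(y_1)-\mathbf d_j(y_2)\big)$$
have norm at most $2\delta$. Quantize $\mathbf d_j(y_1)$ to $\mathbf d_j(y_1)-\mathbf z_j/2$, and $\mathbf d_j(y_2)$ to $\mathbf d_j(y_2)+\mathbf z_j/2$. The two documents now have identical similarity matrices with $x_1$. However, their true scores differ by at least
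$$(1-3\kappa)\rho\ge2(1-8\kappa)\delta>2(1-\gamma)\delta.$$

**Upper bound.** Let $P=L_1$. Number the queries by distinct positive integers $k(x)$, and let $\mathbf q_i(x)=2^{-k(x)}\mathbf e_i$. Let $\mathbf d_1(y)=\mathbf e_1$. By a volume argument, the unit ball contains at least $2^{L_1}$ points at mutual distance at least $1/2$. Since $L_1(L_2-1)\ge n$, we can encode $y$ injectively by choosing its other $L_2-1$ tokens among these points.

The $(1,1)$ entry of a reading lies in $2^{-k(x)}[0.9,1.1]$, which identifies $x$. Multiplying the reading by $2^{k(x)}$ then recovers $\widehat{\mathbf D}$. As $2\delta<1/2$, this identifies $y$, and the scorer can output $s(x,y)$. ∎

## D Proof of Corollary 3.4

Suppose $k\log(2k)\le c\,\delta^2n$ for a sufficiently small absolute constant $c$. Then $\delta n\ge10$, so there is $w\in[0.6\delta,0.7\delta]$ for which $wn$ is an integer. Fix $wn$ coordinates to $+1$ for the first player and to $-1$ for the second.

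Normalize the vectors in each oracle call and pad them to a common dimension. Apply Theorem B.1 to these vectors, as functions of the remaining $(1-w)n$ coordinates, with $K=L=k$, $\kappa=1/100$ and $\rho=1.9\delta$. We obtain two input pairs. On all $n$ coordinates, the first has normalized inner product at least
$$-w+0.99(1-w)\rho\ge\delta/2,$$
and the second has normalized inner product at most
$$-w+0.02\rho\le-\delta/2.$$

In each oracle call, the values for the two pairs differ by at most $1.04\rho<2\delta$. Some answer is therefore valid for both. With these answers the reduction gives the same output on both pairs, and is wrong on one of them. ∎
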